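# An optimal strong Wolfe line search with a stored gradient table

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient methods rely on step sizes that satisfy the strong Wolfe conditions. To save work on an average of $n$ functions, the SCGA algorithm of Kou and Yang tests these conditions on mini-batches. We ask what a true strong Wolfe step costs when, as in SCGA, the sample gradients are kept in a table. Let $\kappa$ be the condition number and $c_2$ the curvature parameter. A line search that evaluates the whole sum at each trial step needs order $n\log(\kappa/c_2)$ sample evaluations. We give a deterministic line search that uses $O(n\log(1/c_2)+\log\kappa)$, so the condition number enters only additively, and we prove that this is optimal. We also determine the complexity of randomized line searches, with and without a probability of error. As a consequence, no method that evaluates only a small mini-batch can guarantee both an unbiased gradient estimate and the stochastic curvature condition of SCGA.

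**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Strong Wolfe conditions · Oracle complexity

## 1 Introduction

Training a model on $n$ samples leads to the empirical risk minimization problem

$$\min_{\omega\in\mathbb R^d} f(\omega)=\frac1n\sum_{i=1}^n f_i(\omega).$$

A conjugate gradient (CG) method moves from $\omega$ along a descent direction $p$. The convergence theory of the Fletcher–Reeves method [1], and of its hybrid with the Polak–Ribière method [2], asks for a step size $\alpha>0$ with

$$f(\omega+\alpha p)\le f(\omega)+c_1\alpha\nabla f(\omega)^Tp,\tag{1}$$

$$|\nabla f(\omega+\alpha p)^Tp|\le -c_2\nabla f(\omega)^Tp.\tag{2}$$

Each test of these strong Wolfe conditions costs a pass over the data. Stochastic CG methods therefore test sampled versions of them. CGVR [3] does so with the SVRG estimator [4], and SCGA [5] with the gradient table of SAGA [6].

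In SCGA the table serves to improve the gradient estimate. Can it also make the true conditions (1)–(2) cheap to satisfy?

Existing line searches do not answer this. Those of Moré and Thuente [7], Orseau and Hutter [8], and Jin, Jiang and Mokhtari [9] treat $f$ as a single function, so each trial step costs $n$ sample evaluations. Stochastic line searches [10, 11] test a sampled decrease condition and do not deliver (2).

One can instead run a finite-sum method along the line. With condition number $\kappa$, accelerated variance reduction [12] costs $O((n+\sqrt{n\kappa})\log(\kappa/c_2))$. Hannah et al. [13] showed that SVRG saves a factor of order $\log(n/\kappa)$ when $\kappa\ll n$. The bound of Dong et al. [14] for decomposable convex sums is no better than bisection in one variable. The lower bounds of Woodworth and Srebro [15] need high dimension and do not apply to a line.

In this paper we determine the worst-case cost of (1)–(2) up to absolute constants. Table 1 gives the answer. For fixed $c_2$ the cost falls from $n\log\kappa$ to $n+\log\kappa$, and no randomness is needed for this.

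**Table 1** Order of the number of sample evaluations for one strong Wolfe step

| Type of line search | Symbol | Complexity |
|---|---|---|
| Whole sum at each trial step | $T_{\rm full}$ | $n\log(\kappa/c_2)$ |
| Deterministic | $T_{\rm det}$ | $n\log(1/c_2)+\log\kappa$ |
| Randomized, always correct | $T_0$ | $R:=n+\dfrac{n\log(1/c_2)}{\log 2n}+\log\kappa$ |
| Randomized, error probability at most $1/3$ | $T_{1/3}$ | $\min\{\kappa/c_2^2,\ R\}$ |

Our algorithms borrow from the literature on selection. If the sample derivatives could be inverted at unit cost, the task would be a resource allocation problem, for which selection and scaling methods are classical [16, 17]. Here an inversion costs order $\log\kappa$ evaluations, and the difficulty is to avoid paying this for every sample. Gao et al. [18] obtained an additive bound of this kind for finding a maximum by threshold tests. We obtain one for approximate medians, using a pairing step like that of the Boyer–Moore majority vote [19]. The randomized algorithm follows the sampling idea of Floyd and Rivest [20], which also saves a logarithm in distributed selection [21]. The lower bounds use nested intervals in the manner of Nemirovski and Yudin [22].

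Section 2 recalls the line search of SCGA and states the problem. Section 3 presents the new algorithms and bounds their cost. Section 4 proves the matching lower bounds, and Sect. 5 concludes.

## 2 Brief review of the line search in SCGA

SCGA stores $\nabla f_i(\omega_0)$ for every $i$ and sets $g_0=\nabla f(\omega_0)$. Each later estimate $g_k$ is a mini-batch gradient corrected by the table. Its step sizes are required to satisfy a mini-batch form of (1) and

$$|g_{k+1}^Tp_k|\le-c_2g_k^Tp_k.\tag{3}$$

The analysis in [5] uses both (3) and the unbiasedness of $g_{k+1}$. The experiments there take batches of size $\sqrt n$, $c_1=10^{-4}$ and $c_2=0.1$. We keep the function class of [5] and its range of $c_2$.

**Assumption 1** Each $f_i$ is twice continuously differentiable, and $\lambda I\preceq\nabla^2f_i\preceq\Lambda I$ for known constants with $\lambda>0$ and $\kappa=\Lambda/\lambda\ge4$.

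**Assumption 2** $0<2c_1\le c_2\le1/5$.

A line search receives $\omega$, a direction $p$ with $\nabla f(\omega)^Tp<0$, and the table of all $f_i(\omega)$ and $\nabla f_i(\omega)$. One *evaluation* returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. The search must return a step satisfying (1)–(2). A stale table can be refreshed with $n$ evaluations, which affects only the entry $\kappa/c_2^2$ of Table 1.

Each $T$ in Table 1 is the least worst-case number of evaluations over searches of the given type. For $T_0$ we count the expected number. For $T_{\rm full}$ all $n$ samples are evaluated at every trial point, and randomization with error probability $1/3$ is allowed. Logarithms are to base 2, and $\gtrsim$, $\asymp$ and $O$ hide only absolute constants.

Put $D=-\nabla f(\omega)^Tp$, write $\alpha=tD/(\lambda\|p\|^2)$, and define

$$h_i(t)=\frac{[\nabla f_i(\omega+\alpha p)-\nabla f_i(\omega)]^Tp}{D},\qquad h=\frac1n\sum_{i=1}^nh_i.$$

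Then $h_i(0)=0$, $1\le h_i'\le\kappa$, and $\nabla f(\omega+\alpha p)^Tp=D(h(t)-1)$. Condition (2) says $|h(t)-1|\le c_2$. Condition (1) holds whenever $t>0$ and $h(t)\le1-c_1$, because the slope of $f$ is then at most $-c_1D$ along the whole step. It is therefore enough to find $t$ with

$$1-c_2\le h(t)\le1-c_2/2.\tag{4}$$

Our algorithms meet the narrower target

$$|h(t)-y|\le\delta,\qquad y=1-\tfrac34c_2,\quad\delta=\tfrac18c_2.\tag{5}$$

## 3 A new line search algorithm

### 3.1 The framework of the new algorithm

We keep a bracket $[a,b]$ with $h(a)\le y\le h(b)$, starting from $[0,1]$. A *mark* is a pair $(i,v)$ with $h_i(a)<v\le h_i(b)$. Its *position* is

$$\tau=\min\{t\in[a,b]:h_i(t)\ge v\}\in(a,b].$$

Positions are never computed. One evaluation compares a position with any given $t\in[a,b]$, since $\tau\le t$ exactly when $h_i(t)\ge v$. This applies to any continuous nondecreasing functions $h_i$.

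The following procedure either finds a point with many marks on both sides, or finds a very short interval containing many marks.

**Procedure SPLIT** (input: $m\ge1$ marks in $(a,b]$)

Keep a stack of marks, each stored with a cell $(l,r]$ that contains its position. When the stack is empty, the top cell is taken to be $(a,b]$.

1. For each mark in turn, test whether it lies in the top cell.
   - If it does, find the half of that cell that contains it, and push the mark with this half.
   - If it does not, pop the top mark and discard both marks. Record the endpoint $z$ of the popped cell for which one of the two positions is $\le z$ and the other is $>z$.
2. If at least $m/4$ points were recorded, return $s=s'=$ a median of them.
3. Otherwise let $H$ be the height of the stack, and return the endpoints $s<s'$ of its cell at height $\lceil H/2\rceil$.

The table line search (TLS) works in stages, each of which halves the error. Within a stage the $h_i$ are rounded to a grid. A sample whose rounded value is the same at both ends of the bracket is read from the table and not evaluated. Each remaining sample offers one mark, at the next grid level above its value at $a$.

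**Algorithm 1 TLS**

*Initialization:* $[a,b]=[0,1]$.

*Stage:*

1. Evaluate and store all $h_i(a)$ and $h_i(b)$. Let $G=\min\{y-h(a),\,h(b)-y\}$. If $G\le\delta$, return the endpoint attaining this minimum.
2. If $G\ne y-h(a)$, carry out this stage on the mirrored problem, with functions $-h_i(-t)$, target $-y$ and bracket $[-b,-a]$. Thus we may assume $G=y-h(a)$.
3. Fix $q=G/4$ and $v_i=h_i(a)$ for the stage, and define
$$N_i(t)=\Big\lfloor\frac{h_i(t)-v_i}{q}\Big\rfloor,\qquad N(t)=\sum_{i=1}^nN_i(t).$$
4. Repeat the following round.
   - Let $A=\{i:N_i(a)<N_i(b)\}$. Apply SPLIT to the marks $(i,\,v_i+qN_i(a)+q)$, $i\in A$, to get $s\le s'$.
   - Evaluate $h_i(s)$ and $h_i(s')$ for $i\in A$. This determines $N(s)$ and $N(s')$.
   - If $2n<N(t)<4n$ for some $t\in\{s,s'\}$, evaluate $h(t)$. Replace $a$ by $t$ if $h(t)\le y$, and $b$ by $t$ otherwise. Start a new stage.
   - Otherwise replace $[a,b]$ by $[a,s]$ if $N(s)\ge4n$, by $[s',b]$ if $N(s')\le2n$, and by $[s,s']$ in the remaining case.

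When $c_2$ is very small, random marks do better. The randomized version works with the truncated functions $u_i=\min\{h_i,n\}$ and their average $u$. Note that $u(0)=0$ and $1\le u(1)\le n$, and that $u(t)<1$ implies $u(t)=h(t)$.

**Algorithm 2 Randomized TLS**

*Initialization:* $[a,b]=[0,1]$ and $m=100n$. Store all $u_i(a)$ and $u_i(b)$.

*Iteration:* While $V:=u(b)-u(a)>\delta$:

1. Draw $m$ independent marks $(i,v)$ for the functions $u_i$. Choose $i$ with probability proportional to $u_i(b)-u_i(a)$, and $v$ uniformly in $(u_i(a),u_i(b)]$.
2. Put $\theta=(y-u(a))/V$, $k_-=\lfloor m\theta-\sqrt m\rfloor$ and $k_+=\lceil m\theta+\sqrt m\rceil$.
3. Use Lemma 2 below to enclose the marks of ranks $k_\pm$ in intervals $(r_\pm,r'_\pm]$. If $k_-<1$, set $r_-=r'_-=a$. If $k_+>m$, set $r_+=r'_+=b$.
4. Evaluate all $u_i$ at these four points. Among them and $a,b$, take as the new $a$ the largest point with $u<y$, and as the new $b$ the smallest point with $u\ge y$.

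Return $a$.

### 3.2 The complexity analysis of TLS

**Lemma 1** *SPLIT makes at most $3m$ evaluations and returns $a\le s\le s'\le b$ with $s'-s\le2^{-m/4}(b-a)$. At least $m/8$ marks have position $\le s'$, and at least $m/8$ have position $>s$.*

*Proof* Each mark is compared with the two endpoints of one cell and possibly with its midpoint. If $P$ points are recorded, then $m=H+2P$.

Suppose $P\ge m/4$. At least $P/2$ recorded points are $\le s$, and each of their pairs contains a mark with position $\le s$. Likewise at least $P/2$ pairs contain a mark with position $>s$. The pairs are disjoint, so the claim follows.

Otherwise $H>m/2$. The cells on the stack are nested, and the one at height $k$ has length $2^{-k}(b-a)$. For $k=\lceil H/2\rceil>m/4$, it contains at least $H-k+1>m/4$ marks. □

Thus each of the outer pieces $(a,s]$ and $(s',b]$ misses at least $m/8$ marks, and the middle piece is shorter than $(a,b]$ by a factor of at least $2^{m/4}$. Whichever piece we keep, the progress is proportional to the work.

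**Lemma 2** *Given $m$ marks in $(a,b]$, let $C(t)$ count those with position $\le t$, and let $1\le k\le m$. With at most $65m$ evaluations one can find $r<r'$ in $[a,b]$ such that $C(r)<k\le C(r')$ and $r'-r\le2^{-m}(b-a)$.*

*Proof* Start with $(r,r']=(a,b]$. Apply SPLIT to the $m'\ge1$ marks in $(r,r']$, compare each of them with $s$ and $s'$, and keep the piece that contains the mark of rank $k$. This round costs at most $5m'$. Repeat until the interval is short enough.

By Lemma 1, the values $m'$ sum to at most $8m$ over the rounds that keep an outer piece. They sum to at most $4m$ over the rounds that keep the middle piece, apart from the last such round. The total cost is at most $5(8m+4m+m)$. □

**Lemma 3** *Algorithm 1 returns a point satisfying (5), and its number of evaluations is at most*

$$128n\lceil\log(1/\delta)\rceil+2n+20\log(4\kappa/\delta).$$

*Proof* Consider one stage. The average of the $v_i$ is $y-4q$, so

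$$\frac{qN(t)}n\le h(t)-y+4q<\frac{qN(t)}n+q.\tag{6}$$

In particular $N(t)\ge4n$ implies $h(t)\ge y$. Hence every round starts with $N(a)\le2n$ and $h(b)\ge y$. By (6),

$$h(a)<y-q,\qquad N(b)>3n.\tag{7}$$

So $A$ is never empty. If the stage ends at $t$, then (6) gives $|h(t)-y|<2q=G/2$. Since $G<1$ initially, at most $\lceil\log(1/\delta)\rceil$ stages pass step 1.

Every round that does not end a stage costs at most $5|A|$. We count these rounds in two groups.

*Rounds that keep an outer piece.* The quantity

$$\Phi=|A|+2n-N(a)$$

is at most $3n$ at the start of the stage. During the stage it is nonnegative and does not increase. If $[a,s]$ is kept, at least $|A|/8$ marks lie beyond $s$, and their samples leave $A$. If $[s',b]$ is kept, at least $|A|/8$ marks lie at or before $s'$, and each raises $N(a)$ by at least one. Either way $\Phi$ falls by at least $|A|/8$. These rounds therefore cost at most $120n$ per stage.

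*Rounds that keep the middle piece.* Each divides $b-a$ by at least $2^{|A|/4}$. After it, (7) gives $\kappa(b-a)\ge h(b)-h(a)>q>\delta/4$. The brackets are nested across all stages and start with length 1. Hence the values $|A|/4$ sum to at most $\log(4\kappa/\delta)$ over the whole run, and these rounds cost at most $20\log(4\kappa/\delta)$ in total.

Both groups are finite, so every stage ends. Its last round costs at most $6n$ and its step 1 costs $2n$. The final execution of step 1 adds $2n$. □

This proof uses the bounds on the derivative only for the average $h$. So Lemma 3 also holds for convex, continuously differentiable $f_i$, such as the squared hinge loss, with $\lambda$ and $\Lambda$ the constants of $f$ itself.

For Algorithm 2 we use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [23]. It states that the empirical distribution function of $m$ independent draws differs somewhere from the true one by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.

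**Lemma 4** *Algorithm 2 returns a point satisfying (5) and makes $O(R)$ evaluations in expectation.*

*Proof* The algorithm maintains $u(a)<y\le u(b)$. On return $y-\delta\le u(a)<y<1$, so $h(a)=u(a)$ and (5) holds. Each iteration costs $O(n)$ by Lemma 2.

On $[a,b]$ the position of a random mark has distribution function $U(t)=(u(t)-u(a))/V$. Call an iteration *good* if $|C(t)-mU(t)|\le\sqrt m$ for all $t\in[a,b]$. Given the past, this has probability at least $1-2e^{-2}>1/2$. In a good iteration, the choice of $k_\pm$ gives

$$U(r_-)<\theta\le U(r'_+),\qquad mU(r'_-)>m\theta-2\sqrt m-1,\qquad mU(r_+)<m\theta+2\sqrt m.$$

These inequalities also hold in the boundary cases $k_-<1$ and $k_+>m$.

If $u(r'_-)\ge y$, the new bracket lies in $[r_-,r'_-]$. If $u(r_+)<y$, it lies in $[r_+,r'_+]$. In both cases $b-a$ is divided by at least $2^m$. Otherwise the new bracket lies in $[r'_-,r_+]$, and $V$ is multiplied by at most $5/\sqrt m=1/(2\sqrt n)$.

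Neither $V$ nor $b-a$ ever increases. Initially $V\le n$, and always $V\le\kappa(b-a)$. So the number of good iterations is at most

$$\Big\lceil\frac{\log(n/\delta)}{\log(2\sqrt n)}\Big\rceil+\Big\lceil\frac{\log(\kappa/\delta)}{100n}\Big\rceil.$$

The expected number of iterations is at most twice this. Multiplying by $O(n)$ gives $O(R)$. □

**Lemma 5** $T_{1/3}=O(\kappa/c_2^2)$.

*Proof* Draw $M=\lceil768\kappa/c_2^2\rceil$ indices uniformly with replacement, and let $\hat h$ be the average of the corresponding $h_i$. Run Algorithm 2 on these $M$ functions. By Lemma 4 its expected cost is $O(M)$, since $M\ge\kappa/c_2^2$. Abort it after six times this bound, which happens with probability at most $1/6$.

Define $t_\pm\in(0,1)$ by $h(t_-)=1-c_2$ and $h(t_+)=1-c_2/2$. At either point $\frac1n\sum_ih_i^2\le\kappa h\le\kappa$. By Chebyshev's inequality, $|\hat h-h|<c_2/8$ at both points with probability at least $5/6$. In that case $\hat h(t_-)<y-\delta$ and $\hat h(t_+)>y+\delta$. The output then lies between $t_-$ and $t_+$, which is (4). □

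## 4 Lower bounds and optimality

All hard instances have the form $f_i(x)=\phi_i(x_1)+\frac12\sum_{l\ge2}x_l^2$ with $\phi_i(0)=0$ and $\phi_i'(0)=-1$. We take $\lambda=1$, $\omega=0$ and $p=-\nabla f(0)=e_1$. The table is then the same for every instance, and an evaluation reveals only $\phi_i(t)$ and $\phi_i'(t)$ for one pair $(i,t)$.

Let $\phi$ be the average of the $\phi_i$. Call $t$ *acceptable* if $|\phi'(t)|\le c_2$. This is condition (2), and condition (1) is not used in this section.

### 4.1 Quadratic instances

**Lemma 6** $T_0\ge n/2$ *and* $T_{1/3}\gtrsim\min\{n,\kappa/c_2^2\}$.

*Proof* Let $\phi_i(t)=-t+b_it^2/2$, and let $\bar b$ be the average of the $b_i$. Then $t$ is acceptable exactly when $|\bar bt-1|\le c_2$.

If all $b_i=1$, a correct search returns $t\ge4/5$. Suppose that with positive probability it evaluates only a fixed set of fewer than $n/2$ samples. Change $b_i$ to 4 outside that set. The same runs still occur, but now $\bar bt>2$. This proves the first claim.

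For the second, assume first that $n\ge36\kappa/c_2^2$. Draw the $b_i\in\{1,\kappa\}$ independently, with $\Pr(b_i=\kappa)$ equal to

$$\pi_0=\frac1{\kappa-1}\qquad\text{or}\qquad\pi_1=\frac{1+10c_2}{\kappa-1}.$$

The two means are $2$ and $2+10c_2$, and both variances are at most $3\kappa$. So $\bar b$ is within $c_2$ of its mean with probability at least $11/12$. On this event an acceptable $t$ is at least $(1-c_2)/(2+c_2)$ under $\pi_0$, and at most $(1+c_2)/(2+9c_2)$ under $\pi_1$. The second number is smaller than the first.

The search therefore identifies the law with probability at least $7/12$ in each case. The two laws of its transcript have total variation distance at least $1/6$, so by Pinsker's inequality their relative entropy is at least $1/18$ nats. By the chain rule, each evaluation contributes at most

$$\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}=\frac{100c_2^2}{\kappa-2}\le\frac{200c_2^2}{\kappa}.$$

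Hence $T_{1/3}\ge\kappa/(3600c_2^2)$.

If $3600\le n<36\kappa/c_2^2$, decrease $\kappa$ towards 4 and increase $c_2$ towards $1/5$ until $n=36\kappa/c_2^2$. This only makes the task easier, so $T_{1/3}\gtrsim n$. If $n<3600$, it suffices that $T_{1/3}\ge1$. This holds because no $t$ is acceptable for both $\bar b=1$ and $\bar b=4$. □

### 4.2 Nested instances

Fix $0<\gamma\le1/8$ and signs $\sigma_1,\dots,\sigma_J$. Define

$$\ell_j=\tfrac14\gamma^{j-1},\qquad z_0=\tfrac12,\qquad z_j=z_{j-1}+2\sigma_j\ell_{j+1},\qquad I_j=[z_{j-1}-\ell_j,\;z_{j-1}+\ell_j].$$

The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. The next lemma shows that a sign hidden in one unknown sample costs order $n$ evaluations, and that these costs add over the levels.

**Lemma 7** *Let the pairs $(\sigma_j,i_j)$, $1\le j\le J$, be independent and uniform on $\{\pm1\}\times\{1,\dots,n\}$. Let*

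$$\phi_i=\phi_0+\sum_{j:\,i_j=i}P_j,$$

*where $\phi_0$ is fixed, and $P_j$ is a $C^2$ function determined by $\sigma_1,\dots,\sigma_j$ that vanishes outside $I_j$. If a search makes at most $T$ evaluations and returns a point of $I_{J+1}$ with probability at least $2/3$, then $T\ge n(J-1)/336$.*

*Proof* We may assume $J\ge2$ and fix the random bits of the search. Say that an evaluation $(i,t)$ *hits* level $j$ if $i=i_j$ and $t\in I_j$. We disclose the pairs of levels $1,\dots,r$ for free, starting with $r=0$. Put $k=\lceil n/8\rceil$ and increase $r$ by two rules.

(a) After each evaluation, disclose levels in order until no past evaluation hits an undisclosed level.

(b) After every $k$-th evaluation, continue disclosing until $r=J$ or at most $n/8$ past evaluations lie in $I_{r+1}$.

All answers so far are determined by the disclosed pairs. A choice of the other pairs is consistent with the history exactly when no past evaluation hits an undisclosed level. So their conditional law is the uniform law conditioned on this event.

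Under the uniform law, a fixed point of $I_{r+1}$ lies in $I_{r+s}$ with probability at most $2^{1-s}$. A fixed evaluation there hits level $r+s$ with probability at most $2^{1-s}/n$. Evaluations outside $I_{r+1}$ cannot hit these levels. While $r<J$, rule (b) ensures that between evaluations $I_{r+1}$ contains at most $n/8+k-1<n/4$ past evaluations. The conditioning event thus has probability at least $1/2$. Hence *conditional probabilities are at most twice the uniform ones.*

It follows that, at the next evaluation, rule (a) raises $r$ in expectation by at most $2\sum_{s\ge1}s2^{1-s}/n=8/n$.

Suppose that rule (b) also applies at this evaluation, and let $r$ denote the value before it. Then $I_{r+1}$ contains at most $2k$ evaluations, including the new one. Rule (b) discloses more than $s$ levels only if at least $k$ of them lie in $I_{r+s+1}$. By Markov's inequality this has uniform probability at most $\min\{1,2^{1-s}\}$. These bounds sum to 3 over $s\ge0$, so rule (b) raises $r$ by at most 6 in conditional expectation.

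At the end, $\mathbb E[r]\le8T/n+6T/k\le56T/n$. If $r\le J-2$, the output lies in $I_{J+1}$ with conditional probability at most $2\cdot\frac14$. Therefore

$$\frac23\le\frac12+\Pr(r\ge J-1)\le\frac12+\frac{56T}{n(J-1)}.\qquad\square$$

**Lemma 8** $T_{1/3}+n\gtrsim n\log(1/c_2)/\log2n$ *and* $T_{\rm det}+n\gtrsim n\log(1/c_2)$.

*Proof* Fix a $C^2$ function $B$ that vanishes outside $[-1,1]$, has $|B''|\le1$, and equals $-\rho x$ on $[-\frac12,\frac12]$, for an absolute constant $\rho\in(0,\frac12]$. Put

$$\phi_0(t)=-t+t^2,\qquad P_j(t)=\sigma_j\ell_j^2B\Big(\frac{t-z_{j-1}}{\ell_j}\Big).$$

Add each $P_j$ to a fraction $\nu$ of the samples, and take $\gamma=\rho\nu/4$. Since $P_j''$ vanishes outside $I_j\setminus I_{j+1}$, we have $1\le\phi_i''\le3$. On $I_{J+1}$,

$$\phi'(t)=2t-1-\rho\nu\sum_{j=1}^J\sigma_j\ell_j=2(t-z_J).$$

Choose $J=\lfloor\log(1/(2c_2))/\log(1/\gamma)\rfloor$. Then $2\ell_{J+1}\ge c_2$, so every acceptable point lies in $I_{J+1}$. The first claim follows from Lemma 7 with $\nu=1/n$.

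For $n<4$ the second claim follows from the first. For $n\ge4$ take $\nu=\lceil n/2\rceil/n$, so that $\gamma\ge\rho/8$. The claim is trivial if $J=0$. Otherwise, suppose a deterministic search uses at most $J$ blocks of $\lfloor n/4\rfloor$ evaluations.

We answer block $j$ using only $P_1,\dots,P_{j-1}$, and ensure that at most $n/4$ earlier evaluations lie in $I_j$ when it starts. When it ends, at most $n/2$ do. We then add $P_j$ to $\lceil n/2\rceil$ samples that were never evaluated in $I_j$, which changes no past answer. For $j<J$, choose $\sigma_j$ so that $I_{j+1}$ contains at most half of the evaluations in $I_j$. Choose $\sigma_J$ so that $I_{J+1}$ misses the output. The search fails, so $T_{\rm det}>J\lfloor n/4\rfloor$. □

**Lemma 9** $T_{1/3}+1\gtrsim\log\kappa$.

*Proof* Let $\psi(x)=\max\{x,0\}^3$. Fix a $C^2$ function $\chi$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. Put

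$$Q_\sigma(x)=\chi(x)\,[\psi(x-2\gamma\sigma)-\psi(x)],$$

which vanishes outside $[-1,1]$. Fix an absolute $\gamma\le1/8$ so small that $|Q_\sigma''|\le1$ on $[\frac12,1]$. For $x\le\frac12$ we have $(\psi+Q_\sigma)(x)=\psi(x-2\gamma\sigma)$, and on $[\frac12,1]$ we have $3\le\psi''\le6$. Thus $0\le(\psi+Q_\sigma)''\le7$ on $(-\infty,1]$.

Let $W_0(t)=\psi(t-z_0)$ for $t\le1$, continued as a $C^2$ function with $W_0''=3$ for $t>1$. Define

$$W_j(t)=W_{j-1}(t)+\ell_j^3Q_{\sigma_j}\Big(\frac{t-z_{j-1}}{\ell_j}\Big).$$

We claim that $0\le W_j''\le3$ everywhere and that $W_j(t)=\psi(t-z_j)$ for $t\le z_j+\ell_{j+1}$. This holds for $j=0$. If it holds for $j-1$, then

$$W_j(t)=\ell_j^3(\psi+Q_{\sigma_j})\Big(\frac{t-z_{j-1}}{\ell_j}\Big)\qquad\text{for }t\le z_{j-1}+\ell_j,$$

and $W_j=W_{j-1}$ for larger $t$. The claim follows because $7\ell_j\le3$ and $z_j+\ell_{j+1}\le z_{j-1}+\ell_j/2$.

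Now let

$$\phi(t)=-t+t^2/2+KW_J(t),\qquad\text{with }3K\ell_{J+1}^2\ge1.\tag{8}$$

Since $I_{J+1}\subset[\frac14,\frac34]$, we have $\phi'\le-\frac14$ to its left and $\phi'\ge\frac14$ to its right. So every acceptable point lies in $I_{J+1}$. For large $K$, the constraint in (8) allows $J\gtrsim\log K$.

Take $K=(\kappa-1)/3$ and $\phi_i=\phi$ for all $i$. Assumption 1 holds, and the index of an evaluation is irrelevant. Lemma 7 with $n=1$ proves the claim for large $\kappa$, and for bounded $\kappa$ it is trivial. □

### 4.3 The main theorem

**Theorem 1** *Under Assumptions 1 and 2, for all $n\ge1$ and $d\ge1$,*

$$T_{\rm full}\asymp n\log\frac\kappa{c_2},\qquad T_{\rm det}\asymp n\log\frac1{c_2}+\log\kappa,\qquad T_0\asymp R,\qquad T_{1/3}\asymp\min\Big\{\frac\kappa{c_2^2},R\Big\},$$

*where $R=n+n\log(1/c_2)/\log2n+\log\kappa$.*

*Proof* Clearly $T_0\le T_{\rm det}$, and $T_{1/3}\le3T_0$ by Markov's inequality. The upper bounds follow from bisection on $[0,1]$ and Lemmas 3–5.

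Lemmas 8 and 9 give $T_{1/3}+n\gtrsim R$. Together with $T_0\ge n/2$, this gives $T_0\gtrsim R$. In particular $T_{\rm det}\gtrsim n+\log\kappa$, and the second part of Lemma 8 completes the bound for $T_{\rm det}$.

If $\kappa/c_2^2\le n$, Lemma 6 is the required bound for $T_{1/3}$. Otherwise it gives $T_{1/3}\gtrsim n$, and hence $T_{1/3}\gtrsim R$.

Finally, on identical samples a search that always evaluates the whole sum pays $n$ for each evaluation of a one-sample problem. The bound for $T_{1/3}$ with $n=1$ then gives $T_{\rm full}\gtrsim n\log(\kappa/c_2)$. □

For fixed $c_2$, a CG iteration with the full gradient and Algorithm 1 therefore costs $O(n+\log\kappa)$ evaluations. This is a constant multiple of the cost of a gradient step whenever $\kappa\le2^{O(n)}$. Its steps satisfy the true conditions (1)–(2), so the convergence theory of [1, 2] applies unchanged.

The lower bounds also apply to the first iteration of SCGA, where $g_0$ is exact.

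**Corollary 1** *Suppose that on every instance a procedure returns a step $\alpha_0$ and a vector $g_1$ such that (3) holds almost surely for $k=0$, and $\mathbb E[g_1\mid\omega_1]=\nabla f(\omega_1)$ for $\omega_1=\omega_0+\alpha_0p_0$. Then its worst-case expected cost, beyond the initial table, is at least $n/2$ and at least a constant times $R$. A cost of $O(R)$ is attainable.*

*Proof* By Jensen's inequality, almost surely

$$|\nabla f(\omega_1)^Tp_0|\le\mathbb E\big[\,|g_1^Tp_0|\ \big|\ \omega_1\big]\le-c_2\nabla f(\omega_0)^Tp_0.$$

So the step satisfies (2), which is all that the lower bounds for $T_0$ use. Conversely, run Algorithm 2 and set $g_1=\nabla f(\omega_1)$. □

The proof of Lemma 6 shows that $n/2$ *distinct* samples must be evaluated. For $n>4$, a batch of size $\sqrt n$ therefore cannot guarantee both properties, however many trial steps are made on it.

The additive bound depends on the convexity of the individual samples.

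**Corollary 2** *Replace Assumption 1 by $\|\nabla^2f_i\|\le\Lambda$ for all $i$ and $\nabla^2f\succeq\lambda I$. If $\kappa/n$ exceeds an absolute constant, then $T_{1/3}\gtrsim n\log(\kappa/n)$.*

*Proof* Apply Lemma 7 with $\phi_0=-t+t^2/2+KW_0$ and $P_j=nK(W_j-W_{j-1})$. The average of the $\phi_i$ is (8). Since $|P_j''|=O(nK\ell_j)$ and $\sum_j\ell_j\le1$, we have $|\phi_i''|\le\kappa$ when $K$ is a small constant times $\kappa/n$. Then (8) allows $J\gtrsim\log(\kappa/n)$. □

## 5 Conclusion

We have determined, up to absolute constants, how many sample evaluations a strong Wolfe step requires on a smooth, strongly convex finite sum. With a table of sample derivatives, a deterministic search reduces the cost from order $n\log\kappa$ to order $n+\log\kappa$ for fixed $c_2$. Randomization saves a further factor of up to $\log n$ in the accuracy term. A cost below one pass is possible only by accepting some probability of error, and then only when $\kappa/c_2^2=O(n)$.

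These are worst-case bounds on evaluations. We have not optimized the constants or run experiments. The saving matters most when a trial evaluation costs as much as a sample gradient, which is not the case for linear models with cached inner products. We leave open whether the condition number also enters additively in a search over a plane, which would choose the step size and the conjugate parameter together.

## References

1. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. **5**, 121–124 (1985)
2. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
3. Jin, X.B., Zhang, X.Y., Huang, K., Geng, G.G.: Stochastic conjugate gradient algorithm with variance reduction. IEEE Trans. Neural Netw. Learn. Syst. **30**, 1360–1369 (2019)
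4. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: NIPS, pp. 315–323 (2013)
5. Kou, C., Yang, H.: A mini-batch stochastic conjugate gradient algorithm with variance reduction. J. Glob. Optim. **87**, 1009–1025 (2023)
6. Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: NIPS, pp. 1646–1654 (2014)
7. Moré, J.J., Thuente, D.J.: Line search algorithms with guaranteed sufficient decrease. ACM Trans. Math. Softw. **20**, 286–307 (1994)
8. Orseau, L., Hutter, M.: Line search for convex minimization. arXiv:2307.16560 (2023)
9. Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731 (2024)
10. Paquette, C., Scheinberg, K.: A stochastic line search method with convergence rate analysis. arXiv:1807.07994 (2018)
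11. Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G., Lacoste-Julien, S.: Painless stochastic gradient: interpolation, line-search, and convergence rates. arXiv:1905.09997 (2019)
12. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. In: STOC (2017)
13. Hannah, R., Liu, Y., O'Connor, D., Yin, W.: Breaking the span assumption yields fast finite-sum minimization. In: NeurIPS (2018)
14. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
15. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003 (2016)
16. Frederickson, G.N., Johnson, D.B.: The complexity of selection and ranking in X + Y and matrices with sorted columns. J. Comput. Syst. Sci. **24**, 197–208 (1982)
17. Hochbaum, D.S.: Lower and upper bounds for the allocation problem and other nonlinear optimization problems. Math. Oper. Res. **19**, 390–409 (1994)
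18. Gao, F., Guibas, L.J., Kirkpatrick, D.G., Laaser, W.T., Saxe, J.: Finding extrema with unary predicates. Technical Report 90-39, University of British Columbia (1991)
19. Boyer, R.S., Moore, J.S.: MJRTY: a fast majority vote algorithm. In: Automated Reasoning: Essays in Honor of Woody Bledsoe, pp. 105–117. Kluwer (1991)
20. Floyd, R.W., Rivest, R.L.: Expected time bounds for selection. Commun. ACM **18**, 165–172 (1975)
21. Kuhn, F., Locher, T., Wattenhofer, R.: Tight bounds for distributed selection. In: SPAA (2007)
22. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
23. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)
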